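# Error bounds for Euler approximation of linear-quadratic control problems with several singular controls under a strict Kelley condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler discretization of convex linear-quadratic control problems whose controls appear linearly and range over a polytope. For sufficiently smooth data satisfying the strict Kelley condition $B^TWB>0$, the $L^1$-error of the controls is shown to be $O(h+\sqrt{|\zeta|h})$. Here $h$ is the mesh size and $\zeta$ is an explicit vector determined at the final time. The switching structure is arbitrary, and any number of coupled controls may be singular simultaneously. The order is one if $\zeta=0$, and it is always one for a variant which samples the coefficients of the control at right end points. For $\zeta\ne0$ the order can be exactly $1/2$. The Kelley condition is needed only in directions in which the cost lacks quadratic growth, so the first order estimates for bang-bang solutions of these problems are included.

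## 1. Introduction

This paper is concerned with the problem

$$
\text{(OQ)}\qquad \min f(x,u)\quad\text{s.t.}\quad \dot x=A(t)x+B(t)u,\quad x(0)=a,\quad u(t)\in U\ \text{ a.e. on }[0,T],
$$

$$
f(x,u)=\tfrac12x(T)^TQx(T)+q^Tx(T)+\int_0^T\Big(\tfrac12x^TW(t)x+w(t)^Tx+r(t)^Tu\Big)dt .
$$

States lie in $\mathbb R^n$ and controls in $\mathbb R^m$. The data $A,B,W,w,r$ are Lipschitz, and $Q$ and $W(t)$ are symmetric and positive semidefinite. The set $U$ is a compact convex polytope with nonempty interior, for instance a box.

For a box, Alt, Baier, Gerdts and Lempio [2, Theorem 5.3] proved that the Euler scheme has error $O(h)$, in $L^1$ for the control and in $L^\infty$ for the state and the adjoint. They assume a bang-bang solution whose switching function has finitely many zeros, all simple and interior. Zeros of order $k$ were later admitted, with the bound $O(h^{1/k})$ [11, 16]; see [15] for a scheme of higher order. First order estimates for nonlinear problems are given in [3, 14], and [6] treats Hölder stability. For (OQ) the condition of [14] amounts to quadratic growth of the cost in $L^1$. All these results exclude singular arcs.

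The closest work on singular arcs is Felgenhauer's [10]. She proves order one in $L^1$ for a discretization of the optimality system of a semilinear problem, under second order conditions and a prescribed bang-singular-bang structure.

We replace the structural hypotheses by a condition on the Kelley matrix
$$M(t)=B(t)^TW(t)B(t).$$
Suppose that $M(t)$ is positive definite on $[0,T]$ and that $\dot A,\dot W,\dot w,\ddot B,\ddot r$ have bounded variation. Our main result, Theorem 5.4, then gives
$$\|u_h-u^*\|_1+\|x_h-x^*\|_\infty+\|\lambda_h-\lambda^*\|_\infty\le c\big(h+\sqrt{|\zeta|h}\,\big),$$
with $\zeta$ defined in (5.3). One has $\zeta=0$ if $B$ and $r$ are constant, or if $Q$ is positive definite. There may be degenerate zeros of any order, infinitely many arcs, and several singular controls with arbitrary coupling.

The theorem is proved under weaker assumptions, in which definiteness and extra smoothness are required only where quadratic growth fails. It therefore contains [2, Theorem 5.3], as well as the case of quadratic growth in $L^1$. Nonlinear systems and singular arcs of higher order are not treated.

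For one control, our stability argument is the $L^1$-technique of Brezis and Strauss [5], applied to the second derivative of the switching function. Its use for bounded variation is familiar from obstacle problems [4]. For coupled controls the absolute value in that technique must be replaced. We use the support function of a set like the one Dupuis and Ishii [7] introduced for the Skorokhod problem; see also [8].

Section 2 describes the discretization, and Section 3 constructs this function. Section 4 states the assumptions and shows that the optimal control has bounded variation. The error estimates are proved in Section 5, and Section 6 shows that they are sharp.

We write $x\cdot y$ and $|x|$ for the Euclidean product and norm, and $\|\cdot\|_p$ and $\|\cdot\|_{1,p}$ for the norms of $L^p$ and $W^1_p$. Constants $c$, and those in $O(\cdot)$, may change from line to line. They never depend on the mesh or on the choice of a discrete minimizer.

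Problem (OQ) has a solution $(x^*,u^*)$. Its adjoint $\lambda^*$ and switching function $\sigma^*$ are the Lipschitz functions given by
$$-\dot\lambda^*=A^T\lambda^*+Wx^*+w,\qquad\lambda^*(T)=Qx^*(T)+q,\qquad\sigma^*=r+B^T\lambda^* .$$
The minimum principle states that, for almost all $t$,
$$\sigma^*(t)\cdot(u-u^*(t))\ge0\qquad\forall u\in U.\tag{1.1}$$
Put $\Omega(y)=y(T)^TQy(T)+\int_0^Ty^TWy\,dt$. Integration by parts gives, for every feasible pair,
$$f(x,u)-f(x^*,u^*)=\int_0^T\sigma^*\cdot(u-u^*)\,dt+\tfrac12\Omega(x-x^*).\tag{1.2}$$

## 2. Euler approximation

Let $h=T/N$ and $t_j=jh$, and let $A_j,W_j,w_j$ be the values of the data at $t_j$. For fixed $\theta\in\{0,1\}$ put $B_j=B(t_{j+\theta})$ and $r_j=r(t_{j+\theta})$. The scheme of [2] is the case $\theta=0$. The discrete problem (OQ)$_N$ is to minimize
$$\tfrac12x_N^TQx_N+q^Tx_N+h\sum_{j=0}^{N-1}\Big(\tfrac12x_j^TW_jx_j+w_j^Tx_j+r_j^Tu_j\Big)$$
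subject to $u_j\in U$ and
$$x_{j+1}=x_j+h(A_jx_j+B_ju_j),\qquad x_0=a.\tag{2.1}$$
Minimizers exist by compactness. For each of them define
$$\lambda_j=\lambda_{j+1}+h(A_j^T\lambda_{j+1}+W_jx_j+w_j),\qquad\lambda_N=Qx_N+q,\tag{2.2}$$
and $\sigma_j=r_j+B_j^T\lambda_{j+1}$. Then
$$\sigma_j\cdot(u-u_j)\ge0\qquad\forall u\in U,\quad j=0,\dots,N-1.\tag{2.3}$$

We denote by $u_h$ the step function with value $u_j$ on $[t_j,t_{j+1})$, and by $x_h,\lambda_h$ the piecewise linear interpolants. By Gronwall's lemma, $x_h$ and $\lambda_h$ are bounded and Lipschitz uniformly in $N$. For a sequence $(y_j)$ we write
$$\nabla y_j=\frac{y_j-y_{j-1}}h,\qquad\Delta y_j=\frac{y_{j+1}-2y_j+y_{j-1}}{h^2}.$$

## 3. A convex function for coupled controls

The boundedness of successive projections onto hyperplanes is due to Aharoni, Duchet and Wajnryb [1]; see also Meshulam [13]. We prove the uniform version needed below.

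**Lemma 3.1.** *Let $E$ be a finite set of unit vectors in a Euclidean space. There is a constant $C_E$ with the following property. For arbitrary real numbers $\beta_e$, every finite composition of the projections*
$$\pi_e(y)=y+(\beta_e-\langle y,e\rangle)e,\qquad e\in E,$$
*maps $0$ to a point of norm at most $C_E\max_e|\beta_e|$.*

*Proof.* We use induction on the number $k$ of elements of $E$, the case $k=0$ being trivial. Let $C$ be a constant valid for all proper subsets. We may assume that $|\beta_e|\le1$ and that $E$ spans the space. Then $\max_e|\langle y,e\rangle|\ge\gamma|y|$ for some $\gamma>0$.

Call a word $e_1\dots e_l$ a *block* if it contains every element of $E$ and its last letter occurs only once. The corresponding composition has the form $y\mapsto Sy+y'$. Here $S$ is the product of the linear projections $y\mapsto y-\langle y,e_i\rangle e_i$, and $|y'|\le C+1$ by induction.

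Let $|y|=1$, and let $y_0=y,y_1,\dots,y_l=Sy$ be the successive linear projections. Put
$$\delta^2=1-|Sy|^2=\sum_i\langle y_{i-1},e_i\rangle^2 .$$
Let $m_\nu$ be the maximum of $|\langle y,e\rangle|$ over the first $\nu$ distinct letters, with $m_0=0$. Suppose the next new letter first occurs at position $i$. The point $y_{i-1}-y$ arises from $0$ by projections with $\beta_e=-\langle y,e\rangle$ involving only the first $\nu$ letters. Hence $|y_{i-1}-y|\le Cm_\nu$, and so $m_{\nu+1}\le\delta+(1+C)m_\nu$. It follows that $\gamma\le m_k\le(2+C)^k\delta$. Thus $\|S\|\le\vartheta<1$, with $\vartheta$ independent of the block.

Every word consists of consecutive blocks followed by a remainder which omits a letter. After the blocks, the image of $0$ has norm at most $(C+1)/(1-\vartheta)$. The remainder is nonexpansive and moves $0$ by at most $C$. So $C_E=C+(C+1)/(1-\vartheta)$ will do. ∎

We call $(s,v)$ a *monotone pair* if $s=\bar\sigma-\sigma$ and $v=u-\bar u$, where $u$ and $\bar u$ minimize the linear forms $\sigma$ and $\bar\sigma$, respectively, over $U$. For a nonempty compact set $K\subset\mathbb R^m$ put
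$$\Phi(s)=\max_{\kappa\in K}\kappa\cdot s,\qquad K(s)=\{\kappa\in K:\kappa\cdot s=\Phi(s)\},\qquad R=\max_{\kappa\in K}|\kappa|.$$
The function $\Phi$ is convex with Lipschitz constant $R$, and the elements of $K(s)$ are subgradients at $s$.

**Lemma 3.2.** *Let $L_0\subset L\subset\mathbb R^m$ be subspaces, and let the symmetric matrix $M$ be positive definite on $L$. There are a nonempty compact set $K\subset L$ and a constant $c$ such that:*

*(a) For every monotone pair $(s,v)$, some $\kappa\in K(s)$ satisfies $\kappa\cdot Mv\ge2|v|-c\operatorname{dist}(v,L)$.*

*(b) If $s\perp L_0$ and $y\in L_0$, then some $\kappa\in K(s)$ satisfies $\kappa\cdot My\le0$.*

*Proof.* For faces $F,\bar F$ of $U$, including $U$ itself, let $C(F,\bar F)$ be the polyhedral cone generated by $F-\bar F$. For each of the finitely many cones $C(F,\bar F)\cap L$ choose finitely many unit generators. Let $E$ consist of all these vectors, together with an orthonormal basis of $L_0$ and its negatives. The maps
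$$\pi_e(\kappa)=\kappa+\frac{2-\kappa\cdot Me}{e\cdot Me}\,e,\qquad e\in E,$$
are projections onto hyperplanes of $L$, orthogonal for the inner product defined by $M$. Let $K$ be the closure of the orbit of $0$ under their compositions. It is invariant under each $\pi_e$, and it is compact by Lemma 3.1.

We claim:

$(*)$ If $y$ is a nonnegative combination of vectors $e\in E$ with $e\cdot s\ge0$, then $\kappa\cdot My\ge2|y|$ for some $\kappa\in K(s)$.

By Carathéodory's theorem, $y=\sum c_ee$ with $c_e>0$ and linearly independent vectors $e$ of this kind. Choose $d$ with $d\cdot e=1$ for all of them, and let $\kappa$ maximize $d\cdot\kappa$ over $K(s)$. Suppose that $\kappa\cdot Me<2$ for one of these $e$. Then $\pi_e(\kappa)=\kappa+te$ with $t>0$. This point lies in $K(s)$ and has a larger product with $d$, which is impossible. Hence $\kappa\cdot My\ge2\sum c_e\ge2|y|$, proving $(*)$.

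Part (b) is $(*)$ applied to $-y$.

For (a), let $F$ and $\bar F$ be the faces on which $\sigma$ and $\bar\sigma$ are minimal. Then $v\in C(F,\bar F)$, and $s$ has a nonnegative product with every element of this cone. Hoffman's error bound for linear inequalities [12] gives $v'\in C(F,\bar F)\cap L$ with $|v-v'|\le c\operatorname{dist}(v,L)$. Apply $(*)$ to $v'$. ∎

*Remark.* For a box and a diagonally dominant $M$, a weighted $\ell^1$-norm has property (a). No such norm works for the positive definite $3\times3$ matrix with diagonal entries $1$ and all other entries $2/3$.

## 4. Regularity of bang-singular solutions

### 4.1. Assumptions

Let $L(t)\subset\mathbb R^m$, $t\in[0,T]$, be subspaces such that every $\tau$ has a neighbourhood on which $L(t)\subset L(\tau)$. Neighbourhoods are taken relative to $[0,T]$. The set $D=\{t:L(t)\ne\{0\}\}$ is closed, and
$$[v]=\int_0^T\operatorname{dist}(v(t),L(t))\,dt$$
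is a seminorm with $[v]\le\|v\|_1$. We assume that such subspaces can be chosen with the following properties.

**(B1)** $M(t)$ is positive definite on $L(t)$ for all $t$.

**(B2)** There is $\alpha>0$ such that $f(x,u)-f(x^*,u^*)\ge\alpha[u-u^*]^2$ for all feasible $(x,u)$.

**(B3)** Near each point of $D$, the functions $B$ and $r$ are continuously differentiable, and $A,W,w,\dot B,\dot r$ are indefinite integrals of functions of bounded variation.

For $L\equiv\mathbb R^m$, condition (B2) is void, and the assumptions concern the data alone. For $L\equiv\{0\}$, only (B2) remains, and it is quadratic growth in $L^1$. The next result covers mixed situations.

An *edge direction* is a unit vector parallel to an edge of $U$. For an edge direction $e$, the set of *degenerate zeros* is
$$Z_e=\Big\{t:\ \liminf_{t'\to t}\frac{|\sigma^*(t')\cdot e|}{|t'-t|}=0\Big\}.$$
Put $\Lambda(t)=\operatorname{span}\{e:t\in Z_e\}$.

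**Proposition 4.1.** *Suppose that $M(t)$ is positive definite on $\Lambda(t)$ for all $t$, and that the data are as smooth as in (B3) near each point of $\bigcup_eZ_e$. Then (B1)–(B3) hold for a family with $L(T)=\Lambda(T)$.*

*Proof.* If $t\notin Z_e$, then $|\sigma^*(t')\cdot e|\ge c_t|t'-t|$ near $t$, with $c_t>0$. In particular $Z_e$ is closed. Put
$$D_e=\{t:\operatorname{dist}(t,Z_e)\le\rho\},\qquad L(t)=\operatorname{span}\{e:t\in D_e\}.$$
For small $\rho>0$, we have (B3) and $L(T)=\Lambda(T)$. If (B1) failed at points $t_k\to t$ for a sequence $\rho_k\to0$, the corresponding subspaces would eventually lie in $\Lambda(t)$. This contradicts the continuity of $M$. Fix a small $\rho$. A finite covering gives
$$\operatorname{meas}\{t\notin D_e:|\sigma^*(t)\cdot e|<\delta\}\le c\delta\qquad\forall\delta>0.\tag{4.1}$$

For (B2) we adapt the argument of [9] and [2, Lemma 4.1]. Let $p$ be a vertex minimizing $\sigma^*(t)$. The edge directions $e$ leaving $p$ satisfy $\sigma^*(t)\cdot e\ge0$. Both $u(t)-p$ and $u^*(t)-p$ are nonnegative combinations of them, with uniformly bounded coefficients. Let $\gamma_e$ be the sum of the two coefficients of $e$. Since $\sigma^*\cdot(u^*-p)=0$, we have $\sigma^*\cdot(u-u^*)=\sum\gamma_e\,\sigma^*\cdot e$. Therefore
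$$\operatorname{dist}(u-u^*,L(t))\le\sum_{e:\,t\notin D_e}\gamma_e\le\frac{\sigma^*\cdot(u-u^*)}\delta+c\,\#\{e:t\notin D_e,\ |\sigma^*(t)\cdot e|<\delta\}.$$
By (1.2) and (4.1), $[u-u^*]\le\delta^{-1}(f(x,u)-f(x^*,u^*))+c\delta$. Minimizing over $\delta$ gives (B2). ∎

*Remark.* Under the hypotheses of [2, Theorem 5.3] all sets $Z_e$ are empty, so (B1)–(B3) hold with $L\equiv\{0\}$.

### 4.2. Bounded variation of the optimal control

From now on (B1)–(B3) are assumed. Put
$$L_0=\{y\in L(T):QB(T)y=0\}.$$
For $\tau\in D$ apply Lemma 3.2 to $L(\tau)$ and $M(\tau)$. As the smaller subspace take $L_0$ if $\tau=T$, and $\{0\}$ otherwise. This yields $K$, $\Phi$ and $R$, whose dependence on $\tau$ is not indicated.

For each $\tau\in[0,T]$ fix a compact interval $J_\tau$ which is a neighbourhood of $\tau$ and on which $L(t)\subset L(\tau)$. If $\tau\in D$, we also require (B3) and $R\|M(t)-M(\tau)\|\le1$ on $J_\tau$.

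Let $\tau\in D$ and $t\in J_\tau$, and let $(s,v)$ be a monotone pair. Take $\kappa$ from Lemma 3.2(a) and use $\Phi(s^\pm)-\Phi(s)\ge\kappa\cdot(s^\pm-s)$. For arbitrary $s^\pm\in\mathbb R^m$ and $\gamma>0$ this gives
$$|v|\le\frac{\Phi(s^+)-2\Phi(s)+\Phi(s^-)}{\gamma^2}+c\operatorname{dist}(v,L(\tau))+R\,\Big|\frac{s^+-2s+s^-}{\gamma^2}-M(t)v\Big|.\tag{4.2}$$

On the same interval $J_\tau$ put
$$b=\dot r-B^Tw,\qquad G=(\dot B-AB)^T,\qquad H=-B^TW.$$
The state and adjoint equations give
$$\dot\sigma^*=b+G\lambda^*+Hx^*,\qquad\ddot\sigma^*=-Mu^*+g(t,x^*,\lambda^*)\quad\text{a.e.},\tag{4.3}$$
where
$$g(t,x,\lambda)=\dot b+\dot G\lambda+\dot Hx-G(A^T\lambda+Wx+w)+HAx.$$
The function $g$ is affine in $(x,\lambda)$, with coefficients of bounded variation.

**Theorem 4.2.** *Under (B1)–(B3), $u^*$ agrees almost everywhere with a function of bounded variation.*

*Proof.* For small $\delta>0$ and $t\le T-\delta$ put
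$$v(t)=u^*(t+\delta)-u^*(t),\qquad s(t)=\sigma^*(t)-\sigma^*(t+\delta),$$
and let $v=0$ on $(T-\delta,T]$. The control $u^*+v$ is admissible. The primitive of $v$ is $O(\delta)$ uniformly. By integration by parts and Gronwall's lemma, the corresponding state differs from $x^*$ by $O(\delta)$.

By (1.1), $(s(t),v(t))$ is a monotone pair for almost all $t\le T-\delta$, and $\sigma^*\cdot v\le s\cdot v\le c\delta|v|$. Thus (1.2) and (B2) yield
$$[v]\le c\big(\delta+\sqrt{\delta\|v\|_1}\,\big).\tag{4.4}$$

We claim that, for every $\tau$,
$$\int_{J_\tau}|v|\,dt\le c([v]+\delta).\tag{4.5}$$
This is clear if $\tau\notin D$. Let $\tau\in D$ and $J_\tau=[\tau_1,\tau_2]$. On $[\tau_1,\tau_2-\delta]$, (4.3) shows that $|\dot s|\le c\delta$ and that $\ddot s-Mv$ has $L^1$-norm at most $c\delta$.

Apply (4.2) with $s^\pm=s(t\pm\gamma)$ and integrate over $[\tau_1+\gamma,\tau_2-\delta-\gamma]$. The first term on the right telescopes. Its integral is at most twice the Lipschitz constant of $\Phi\circ s$, hence at most $c\delta$. As $\gamma\to0$, the second difference quotients of $s$ converge boundedly almost everywhere to $\ddot s$. The remaining interval $[\tau_2-\delta,\tau_2]$ contributes $O(\delta)$. This proves (4.5).

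A finite covering and (4.4) give $\|v\|_1\le c(\delta+\sqrt{\delta\|v\|_1})$, so $\|v\|_1\le c\delta$. This estimate for translations characterizes bounded variation. ∎

We henceforth take $u^*$ left continuous on $(0,T]$ and right continuous at $0$. Then (1.1) holds for every $t$.

## 5. Error estimates for bang-singular solutions

### 5.1. A weak estimate

Fix any minimizer of (OQ)$_N$. Put $\bar u_j=u^*(t_{j+1})$, with associated step function $\bar u_h$. Let $\bar x_j,\bar\lambda_j$ solve (2.1) and (2.2) for this control, and let $\hat x$ be the continuous state for $u_h$. By Theorem 4.2 and the Lipschitz continuity of the data, the local truncation errors sum to $O(h)$. Hence
$$\|\bar u_h-u^*\|_1+\max_j\big(|\bar x_j-x^*(t_j)|+|\bar\lambda_j-\lambda^*(t_j)|+|x_j-\hat x(t_j)|\big)\le ch.\tag{5.1}$$
Define
$$v_j=u_j-\bar u_j,\qquad z_j=x_j-\bar x_j,\qquad\mu_j=\lambda_j-\bar\lambda_j,\qquad s_j=\sigma^*(t_{j+1})-\sigma_j,$$
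$$V(t)=\int_0^t|u_h-\bar u_h|\,dt',\qquad V_j=V(t_j),\qquad\varepsilon=h+\sqrt{hV_N}.$$
Each $(s_j,v_j)$ is a monotone pair. Moreover,
$$z_{j+1}=z_j+h(A_jz_j+B_jv_j),\qquad z_0=0,\tag{5.2}$$
so that $|z_j|\le cV_j$.

Let $P_0$ be the orthogonal projection onto $L_0$, and put
$$\zeta=\begin{cases}P_0\big(\dot r(T)+\dot B(T)^T\lambda^*(T)\big)&\text{if }\theta=0\text{ and }T\in D,\\0&\text{otherwise.}\end{cases}\tag{5.3}$$

The first part of the next proof follows the summation by parts in [2, Section 5].

**Lemma 5.1.** *We have*
$$\max_j|\mu_j|+\max_j|s_j|+|Qz_N|+h\sum_j|W_jz_j|+[u_h-\bar u_h]\le c\varepsilon .$$

*Proof.* Equations (2.2) and (5.2) give
$$\mu_{j+1}\cdot z_{j+1}-\mu_j\cdot z_j=h\,\mu_{j+1}\cdot B_jv_j-h\,z_j^TW_jz_j .$$
By (5.1), $B_j^T\mu_{j+1}=-s_j+O(h)$. Summing and using $\mu_N=Qz_N$, we obtain
$$z_N^TQz_N+h\sum_{j<N}z_j^TW_jz_j+h\sum_{j<N}s_j\cdot v_j\le chV_N.\tag{5.4}$$
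All terms on the left are nonnegative. Since $|Sz|^2\le\|S\|z^TSz$ for positive semidefinite $S$, the bounds for $Qz_N$ and $h\sum|W_jz_j|$ follow. Gronwall's lemma then bounds $\mu_j$, and hence $s_j$.

For the last term we estimate (1.2) at $(\hat x,u_h)$. On $[t_j,t_{j+1}]$ we have $\hat x-x^*=z_j+O(h)$ and $W=W_j+O(h)$, and also $\hat x(T)-x^*(T)=z_N+O(h)$. As $|z_j|^2\le cV_N$, (5.4) gives $\Omega(\hat x-x^*)\le c\varepsilon^2$.

Next, $\sigma_j\cdot v_j\le0$ by (2.3), and $\sigma^*(t_{j+1})\cdot(\bar u_j-u^*(t))\le0$ by (1.1). On the same interval, therefore,
$$\sigma^*(t)\cdot(u_j-u^*(t))\le s_j\cdot v_j+ch|v_j|+ch|\bar u_j-u^*(t)|.$$
The integral of the right-hand side over $[0,T]$ is at most $c\varepsilon^2$, by (5.1) and (5.4). Thus (B2) gives $[u_h-u^*]\le c\varepsilon$, and (5.1) completes the proof. ∎

### 5.2. Difference quotients of the switching function

**Lemma 5.2.** *Let $\tau\in D$. If $[t_{j-1},t_{j+1}]\subset J_\tau$, then*
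$$\nabla s_j=B_{j-1}^TW_jz_j+O(\varepsilon).\tag{5.5}$$
*If $[t_{j-1},t_{j+2}]\subset J_\tau$, then*
$$\Delta s_j=M(t_j)v_j+O(\varepsilon+V_j+\omega_j),\tag{5.6}$$
*where $\omega_j\ge0$ and $\sum_j\omega_j\le c$.*

*Proof.* By (2.2),
$$\nabla\sigma_j=b_j+G_j\lambda_{j+1}+H_jx_j,\tag{5.7}$$
with
$$b_j=\nabla r_j-B_{j-1}^Tw_j,\qquad G_j=(\nabla B_j-A_jB_{j-1})^T,\qquad H_j=-B_{j-1}^TW_j .$$
These coefficients differ from $b(t_j),G(t_j),H(t_j)$ by $O(h)$. Also $(\sigma^*(t_{j+1})-\sigma^*(t_j))/h=\dot\sigma^*(t_j)+O(h)$. Subtracting (5.7) and using (4.3), (5.1) and Lemma 5.1 gives (5.5).

Let $\omega_j$ be the sum of the variations of $u^*,\dot A,\dot W,\dot w,\ddot B,\ddot r$ on $[t_{j-1},t_{j+2}]$. Then $\sum\omega_j\le c$. Differencing (5.7) gives
$$\Delta\sigma_j=\nabla b_{j+1}+(\nabla G_{j+1})\lambda_{j+2}+(\nabla H_{j+1})x_{j+1}+G_j\nabla\lambda_{j+2}+H_j\nabla x_{j+1}.$$
The first and second difference quotients of the data occurring here are averages of the corresponding derivatives over parts of $[t_{j-1},t_{j+2}]$. So $\nabla b_{j+1},\nabla G_{j+1},\nabla H_{j+1}$ differ from $\dot b(t_j),\dot G(t_j),\dot H(t_j)$ by $O(h+\omega_j)$. With (2.1) and (2.2) we get
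$$\Delta\sigma_j=-M(t_j)u_j+g(t_j,x_j,\lambda_j)+O(h+\omega_j).$$
The second difference quotient of the sequence $\sigma^*(t_{j+1})$ is an average of $\ddot\sigma^*$ over $[t_j,t_{j+2}]$. By (4.3) it equals
$$-M(t_j)\bar u_j+g(t_j,x^*(t_j),\lambda^*(t_j))+O(h+\omega_j).$$
Subtract, and use (5.1), $|z_j|\le cV_j$ and $|\mu_j|\le c\varepsilon$. ∎

### 5.3. First order error estimates

Since $V_N$ is bounded and $\varepsilon\ge h$, finitely many values of $N$ can be absorbed into the constants. We may therefore take $N$ large.

Lemma 5.1 has the following consequence. Any fixed interval of positive length contains a grid point with
$$|W_jz_j|\le c\varepsilon,\tag{5.8}$$
where $c$ depends on the length of the interval.

**Lemma 5.3.** *For each $t<T$ there is a constant $c$ with $V(t)\le c\varepsilon$. If $T\notin D$, the same holds for $t=T$.*

*Proof.* The set of $t\in[0,T]$ admitting such a constant is an interval containing $0$. Let $\tau$ be its supremum. If $\tau\notin D$, then
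$$\int_{J_\tau}|u_h-\bar u_h|\,dt\le[u_h-\bar u_h]\le c\varepsilon,$$
so the set contains $J_\tau$. This forces $\tau=T$ and proves the last assertion once the remaining case is excluded.

Suppose then that $\tau\in D$ and $\tau<T$. Let $k<l$ be indices with $[t_{k-1},t_{l+1}]\subset J_\tau$. Apply (4.2) with $\gamma=h$ to $s_{j-1},s_j,s_{j+1}$, multiply by $h$, and sum over $k\le j<l$. Lemma 5.1 and (5.6) give
$$V_l-V_k\le\nabla\Phi(s_l)-\nabla\Phi(s_k)+c\big(\varepsilon+(t_l-t_k)V_l\big).$$
Here $\nabla\Phi(s_j)$ means the difference quotient $(\Phi(s_j)-\Phi(s_{j-1}))/h$. Since $\Phi$ is Lipschitz, (5.5) yields
$$V_l\le V_k+c_1\big(|W_kz_k|+|W_lz_l|+\varepsilon+(t_l-t_k)V_l\big),\tag{5.9}$$
with $c_1$ independent of $k$ and $l$.

Fix $\rho>0$ small, with $c_1\rho\le1/2$. Choose $t_l\in[\tau+\rho/4,\tau+\rho/2]$ satisfying (5.8). If $\tau>0$, choose $t_k\in[\tau-\rho/2,\tau-\rho/4]$ satisfying (5.8). If $\tau=0$, take $k=1$. In both cases $V_k+|W_kz_k|\le c\varepsilon$. Now (5.9) gives $V(\tau+\rho/4)\le c\varepsilon$, contradicting the definition of $\tau$. ∎

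**Theorem 5.4.** *Let (B1)–(B3) hold, and let $\zeta$ be given by (5.3). Then (OQ) has a unique solution, and every minimizer of (OQ)$_N$ satisfies*
$$\|u_h-u^*\|_1+\|x_h-x^*\|_{1,1}+\|\lambda_h-\lambda^*\|_{1,\infty}+\max_j|\sigma_j-\sigma^*(t_j)|\le c\big(h+\sqrt{|\zeta|h}\,\big).\tag{5.10}$$
*In particular, the error is $O(h)$ in each of the following cases:*

- *$\theta=1$;*
- *$B$ and $r$ are constant near $T$;*
- *$L_0=\{0\}$, which holds if $Q$ is positive definite or $T\notin D$.*

*Proof.* The main task is to show
$$V_N\le c\big(\varepsilon+\sqrt{|\zeta|h}\,\big).\tag{5.11}$$
For $T\notin D$ this is Lemma 5.3. Let $T\in D$, and use the function $\Phi$ belonging to $\tau=T$.

*Step 1: the terminal value.* We have
$$s_{N-1}=r(T)-r_{N-1}+(B(T)-B_{N-1})^T\lambda_N+B(T)^TQ(x^*(T)-x_N).$$
The projection $P_0$ annihilates the last term, and the other terms vanish if $\theta=1$. By (B3) and Lemma 5.1,
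$$\eta:=P_0s_{N-1}=h\zeta+O(h\varepsilon).\tag{5.12}$$
Put $\nu=1+\lfloor\sqrt{|\eta|}/h\rfloor$ and $\ell=\nu h$. Then
$$|\eta|/\ell\le\ell\le c\big(\varepsilon+\sqrt{|\zeta|h}\,\big)\le c\sqrt h .$$
Define
$$\tilde s_j=s_j-\eta\max\Big\{0,\,1-\frac{N-1-j}\nu\Big\}.$$
Then $\tilde s_{N-1}\perp L_0$, and $\tilde s_j=s_j$ for $j\le N-1-\nu$. For $j\le N-2$ we have $\Delta\tilde s_j=\Delta s_j$, except at $j=N-1-\nu$, where $h|\Delta\tilde s_j-\Delta s_j|\le\ell$. Also $|\nabla\tilde s_{N-1}-\nabla s_{N-1}|\le\ell$.

*Step 2: summation up to $T$.* Let $\rho>0$ be small with $[T-\rho,T]\subset J_T$. Choose $t_k\in[T-\rho/2,T-\rho/4]$ satisfying (5.8). For large $N$ we have $k<N-1-\nu$. In Steps 2 and 3 the constants do not depend on $\rho$.

For $k\le j\le N-1-\nu$ apply (4.2) to $\tilde s_{j-1},\tilde s_j,\tilde s_{j+1}$. For $N-\nu\le j\le N-2$, convexity and (5.6) give
$$\Delta\Phi(\tilde s_j)\ge-R|\Delta s_j|\ge-c .$$
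Since the $v_j$ are bounded, the last $\nu$ indices cost at most $c\ell$. Summing as in Lemma 5.3, we find
$$V_N\le V_k+\nabla\Phi(\tilde s_{N-1})+c\big(|W_kz_k|+\varepsilon+\ell+\rho V_N\big).\tag{5.13}$$

*Step 3: the boundary term.* Put $\xi=V_k+\varepsilon+\ell+\rho V_N$. Let $y$ be the orthogonal projection of $h\sum_{j=k}^{N-1}v_j$ onto $L(T)$. By (5.2), the Lipschitz continuity of $B$, and the bound for $[u_h-\bar u_h]$,
$$z_N=B(T)y+O(\xi).$$
As $|Qz_N|\le c\varepsilon$, it follows that $QB(T)y=O(\xi)$. The map $QB(T)$ is injective on the orthogonal complement of $L_0$ in $L(T)$, so $y=P_0y+O(\xi)$. Since $z_{N-1}=z_N+O(h)$, (5.5) becomes
$$\nabla\tilde s_{N-1}=M(T)P_0y+O(\xi).$$
Lemma 3.2(b) provides $\kappa\in K(\tilde s_{N-1})$ with $\kappa\cdot M(T)P_0y\le0$. Because $\Phi(\tilde s_{N-2})\ge\kappa\cdot\tilde s_{N-2}$,
$$\nabla\Phi(\tilde s_{N-1})\le\kappa\cdot\nabla\tilde s_{N-1}\le c\xi .$$

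*Step 4: conclusion.* Insert this into (5.13), and fix $\rho$ so small that the term $\rho V_N$ can be absorbed. Lemma 5.3 and (5.8) bound $V_k+|W_kz_k|$ by $c\varepsilon$. This proves (5.11).

Since $\varepsilon=h+\sqrt{hV_N}$, Young's inequality gives
$$V_N+\varepsilon\le c\big(h+\sqrt{|\zeta|h}\,\big).$$
Now (5.1), the bound $|z_j|\le cV_N$ and Lemma 5.1 give the estimates for $u_h$, for $\sigma_j$, and for $x_h,\lambda_h$ in the maximum norm. The estimates for $\dot x_h$ and $\dot\lambda_h$ follow from the state and adjoint equations.

Any other optimal control $\tilde u$ satisfies $[\tilde u-u^*]=0$, so (B2) holds for it too. Then $u_h$ converges to both controls, which proves uniqueness.

Finally, $B(T)$ is injective on $L(T)$ by (B1). Hence $L_0=\{0\}$ when $Q$ is positive definite, and the listed cases follow from (5.3). ∎

**Corollary 5.5.** *Let (B1)–(B3) hold with $\zeta=0$. There is a constant $c$ such that:*

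*(a) The total variation of $u_h$ is at most $c$.*

*(b) $u_h(t)=u^*(t)$ at each $t<T$ where $|\sigma^*(t)\cdot e|>ch$ for all edge directions $e$. If there are no degenerate zeros, the remaining set has measure $O(h)$.*

*(c) If $u^*$ takes only vertex values, it switches finitely often. Rounding $u_h$ to a nearest vertex then gives a control equal to $u^*$ outside a set of measure $O(h)$.*

*Proof.* Part (a) follows from $\sum|v_j|=V_N/h\le c$ and Theorem 4.2. In (b), let $t\in[t_j,t_{j+1})$. The forms $\sigma_j$ and $\sigma^*(t)$ have the same nonzero sign on every edge direction, so they have the same unique minimizer. The measure bound is (4.1). Part (c) follows from Theorem 4.2, (5.10) and Chebyshev's inequality. ∎

## 6. Sharpness and examples

The square root in (5.10) reflects a boundary layer of the discrete solution.

**Proposition 6.1.** *Let (B1)–(B3) hold. If $\zeta\neq0$ and $u^*(T)$ is an interior point of $U$, then $\|u_h-u^*\|_1\ge c_0\sqrt h$ for some $c_0>0$ and all large $N$.*

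*Proof.* Near $T$ the control $u^*$ keeps a positive distance from $\partial U$. There $\sigma^*=0$, and so $s_j=-\sigma_j$. Theorem 5.4 gives $V_N+\varepsilon\le c\sqrt h$. Hence $|s_{N-1}|\ge h|\zeta|/2$ by (5.12), and $|s_j-s_{j-1}|\le ch^{3/2}$ by (5.5). Thus $\sigma_j\ne0$ for the last $\lfloor c'h^{-1/2}\rfloor$ indices, with some $c'>0$. For these indices $u_j\in\partial U$ by (2.3), and the claim follows. ∎

For constant matrices, the Kelley condition characterizes first order convergence for all linear terms $q$ and $w$.

**Theorem 6.2.** *Let $A,B,W$ be constant and $r=0$. The following are equivalent.*

*(i) $B^TWB$ is positive definite.*

*(ii) For all $a$, $q$ and all $w$ with Lipschitz derivative, every optimal control satisfies $\|u_h-u^*\|_1=O(h)$.*

*If (i) fails, then for any positive null sequence $(\delta_N)$ there are such data and an optimal control with $\limsup_N\|u_h-u^*\|_1/\delta_N=\infty$.*

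*Proof.* Theorem 5.4 with $L\equiv\mathbb R^m$ shows that (i) implies (ii). If (i) fails, there is a unit vector $e$ with $WBe=0$.

Let $\Pi_N$ denote averaging over the mesh intervals. The operators $\delta_N^{-1}(I-\Pi_N):L^\infty\to L^1$ have norm at least $T/\delta_N$. By the uniform boundedness principle, some $\varphi\in L^\infty$ satisfies
$$\limsup_N\|\varphi-\Pi_N\varphi\|_1/\delta_N=\infty.$$
Choose an interior point $u^0$ of $U$, and scale $\varphi$ so that $u^*=u^0+\varphi e$ is admissible. Let $x^*$ be its state for $a=0$, and put $w=-Wx^*$ and $q=-Qx^*(T)$. Then $\lambda^*=0$, so $u^*$ is optimal by (1.2). Moreover, $\dot w=-WAx^*-WBu^0$ is Lipschitz. Every step function $u_h$ on the mesh satisfies $2\|u_h-u^*\|_1\ge\|\varphi-\Pi_N\varphi\|_1$. This proves the last assertion, and $\delta_N=1/N$ shows that (ii) fails. ∎

*Remark.* If (i) holds, the same construction with any unit vector $e$ gives a Lipschitz $w$ and arbitrarily slow convergence. So (B3) cannot be omitted.

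In both examples below, $\dot x=u$, $x(0)=0$ and $U=[-1,1]$.

**Example 6.3 (degenerate switch and singular arc).** For $T\ge2$, minimize
$$\tfrac12x(T)+\int_0^T\big(\tfrac12x^2-x\big)\,dt.$$
The solution is:

| interval | $u^*$ | $\sigma^*$ |
|---|---|---|
| $(0,1)$ | $1$ | $-\frac12(1-t)^2$ |
| $(1,T-1)$ | $0$ | $0$ |
| $(T-1,T)$ | $-1$ | $\frac12(t-T+1)^2$ |

For $T=2$ it is bang-bang with a zero of order two, where the bound $O(h^{1/k})$ gives only $O(\sqrt h)$. For $T>2$ it has a singular arc. Theorem 5.4 gives $O(h)$ in both cases. For $T=2$ and odd $N$ the switch is the midpoint of a mesh interval, so the $L^1$-error is at least $h$. Order one therefore cannot be improved.

**Example 6.4 (terminal layer).** Minimize
$$\int_0^1\big(\tfrac12x^2-x+(1-t)u\big)\,dt.$$
This cost equals $\frac12\int_0^1x^2dt$, so $u^*=0$. Summation by parts turns the discrete cost into
$$\frac h2\sum_{j<N}x_j^2+(1-\theta)\,h\,x_N .$$
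For $\theta=0$ we have $\zeta=-1$, and the $L^1$-error has exact order $\sqrt h$ by Theorem 5.4 and Proposition 6.1. For $\theta=1$ the spurious terminal cost is absent, and the error is $O(h)$.

## References

[1] R. Aharoni, P. Duchet and B. Wajnryb, Successive projections on hyperplanes, J. Math. Anal. Appl. 103 (1984), 134–138.

[2] W. Alt, R. Baier, M. Gerdts and F. Lempio, Error bounds for Euler approximation of linear-quadratic control problems with bang-bang solutions, Numer. Algebra Control Optim. 2 (2012), 547–570.

[3] W. Alt, U. Felgenhauer and M. Seydenschwanz, Euler discretization for a class of nonlinear optimal control problems with control appearing linearly, Comput. Optim. Appl. 69 (2018), 825–856.

[4] H. Brezis and D. Kinderlehrer, The smoothness of solutions to nonlinear variational inequalities, Indiana Univ. Math. J. 23 (1974), 831–844.

[5] H. Brezis and W. A. Strauss, Semi-linear second-order elliptic equations in $L^1$, J. Math. Soc. Japan 25 (1973), 565–590.

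[6] A. Domínguez Corella and V. M. Veliov, Hölder regularity in bang-bang type affine optimal control problems, arXiv:2511.14459.

[7] P. Dupuis and H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, Stochastics Stochastics Rep. 35 (1991), 31–62.

[8] P. Dupuis and K. Ramanan, Convex duality and the Skorokhod problem I, Probab. Theory Related Fields 115 (1999), 153–195.

[9] U. Felgenhauer, On stability of bang-bang type controls, SIAM J. Control Optim. 41 (2003), 1843–1867.

[10] U. Felgenhauer, Discretization of semilinear bang-singular-bang control problems, Comput. Optim. Appl. 64 (2016), 295–326.

[11] J. L. Haunschmied, A. Pietrus and V. M. Veliov, The Euler method for linear control systems revisited, Lecture Notes in Comput. Sci. 8353 (2014), 90–97.

[12] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263–265.

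[13] R. Meshulam, On products of contractions, Discrete Math. 154 (1996), 307–310.

[14] N. P. Osmolovskii and V. M. Veliov, Metric sub-regularity in optimal control of affine problems with free end state, ESAIM Control Optim. Calc. Var. 26 (2020), Paper No. 47.

[15] T. Scarinci and V. M. Veliov, Higher-order numerical scheme for linear quadratic problems with bang-bang controls, Comput. Optim. Appl. 69 (2018), 403–422.

[16] M. Seydenschwanz, Convergence results for the discrete regularization of linear-quadratic control problems with bang-bang solutions, Comput. Optim. Appl. 61 (2015), 731–760.
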